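# The Price of Microfoundations in Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any aggregate response to a classifier can be explained by some model of individual behavior. We ask how erratic the individuals in such an explanation must be. The *price of microfoundations* compares the rate at which agents change their features with the classifier, under the best explanation, to the rate at which the population moves in Wasserstein distance. First, we show that with $m\ge2$ features and at least as many classifier weights, the worst-case price is $\Theta(\sqrt m\log(1+\kappa/\sqrt m))$. Here $\kappa$ is a normalized Lipschitz constant in total variation. Second, we show that for $m\ge3$ this worst case is attained by the *noisy response* model of Jagadeesan, Mendler-Dünner and Hardt, with linear classifiers and Euclidean costs. Third, we determine the full trade-off for this instance between the price and what agents may spend. Under the expenditure constraint, the price at noise level $\sigma$ rises from logarithmic to $\Theta(1/\sigma)$.

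## 1 Introduction

When a decision rule changes, people change what they do. An analyst can describe this reaction by recording the distribution of the resulting data, or by specifying how each person responds. The first description underlies performative prediction and the second underlies strategic classification.

Jagadeesan et al. [2021] connected the two. They proved that every distribution map that preserves the label frequencies has *microfoundations*, meaning a population of agents whose responses add up to it (their Proposition 5). The agents in that proof may behave in unrelated ways at nearly identical classifiers. The same work singles out two desirable properties, aggregate smoothness and an expenditure constraint. It proposes noisy response as a model that has both, and shows that its distribution map is Lipschitz in total variation (their Lemma 11).

These results invite a quantitative improvement: a population that reacts mildly to the classifier should be explainable by individuals who react about as mildly. We determine how far this improvement is possible.

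### 1.1 Our work

We compare the *aggregate sensitivity* $L$ of a distribution map, its Wasserstein Lipschitz constant, with the *individual sensitivity* $\Lambda$ of a model of agents. The latter is the largest rate at which agents, on average, change their features as the classifier varies. It is also the sensitivity exhibited by a finite sample of agents, whatever the sample size (Proposition 1).

**Limits of microfoundations.** With $m\ge 2$ features and $d\ge m$ weights, the best guarantee on $\Lambda/L$ is of order
$$\sqrt m\,\log\big(1+\kappa/\sqrt m\big),$$
uniformly in $m$ and $\kappa$ (Theorem 2). The lower bound applies to all agent models, including randomized, irrational and label-dependent ones.

**Noisy response as a worst case.** The hard instance is a uniform population on a ball, facing linear classifiers with Euclidean costs. Agents who game the classifier leave a gap in the population, and this gap moves with the classifier. We show that no assignment of responses to agents can track it cheaply (Theorem 4).

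**The cost of the expenditure constraint.** Suppose agents may overspend their reward by $s\in[0,\infty]$. For the same instance, the smallest achievable ratio $\Lambda/L$ is of order
$$\sqrt d\left(\log\frac1{\sigma\sqrt d}+\frac1{\sigma\sqrt d+\sqrt s}\right)$$
(Theorem 6). For general distribution maps the constraint can make the ratio exponential in $m$, even when it is relaxed by a constant factor (Proposition 7).

### 1.2 Related work

Aggregate sensitivity is the central assumption in the analysis of retraining by Perdomo et al. [2020]. Other work starts from individual responses, for example the push-forward models of Cyffers et al. [2024]. Our results measure the gap between assumptions at these two levels.

A microfoundation is a simultaneous coupling of many distributions. Such couplings appear in correlated sampling and metric labeling [Broder, 1997; Kleinberg and Tardos, 2002; Charikar, 2002]. The closest work is by Li and Anantharam [2019]. They couple all distributions on a finite subset of $\mathbb R^m$ with aspect ratio $A$ at a loss of $O(\sqrt m\log(1+A/\sqrt m))$. They also show that the optimal loss for the cost $\|x-x'\|^q$, $q<1$, grows as $m^{q/2}$. Our upper bounds adapt the methods of this literature, with $\kappa$ replacing the aspect ratio. Deleting one point from a uniform distribution is also a familiar source of hard instances there; see Bavarian et al. [2020].

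The strongest lower bounds we know for coupling *all* distributions come from the non-embeddability of earth mover distance into $L_1$. This was proved by Naor and Schechtman [2007] and made sharp on grids by Gartland and Ostrovskii [2026] and Gartland et al. [2026]. We obtain the full product of the dimension factor and the logarithm on a family with at most $m$ parameters. Our obstruction is of a different kind: the hard planar family below is isometric to a Euclidean disc, so it embeds into $L_1$ without distortion. Our tool is Hardy's classical inequality.

Finally, curves in Wasserstein space can be represented by moving particles at no loss [Abedi et al., 2022]. Lavenant [2019] showed that this superposition principle fails with several parameters, and Schioppa [2016] found a related topological obstruction for currents. We give sharp rates for a standard behavioral model and treat constraints on expenditure.

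### 1.3 Setup and basic notation

Features lie in a compact set $X\subset\mathbb R^m$ of diameter $D$. Labels lie in $\{0,1\}$, and classifier weights lie in a compact convex set $\Theta\subset\mathbb R^d$. Norms are Euclidean. The base distribution has a density, and a *distribution map* $\mathcal D$ assigns to each $\theta$ a distribution on $X\times\{0,1\}$ with the same label frequencies as the base distribution.

An agent $(x,y)$ from the base distribution receives a possibly random type $t=M(x,y)$, drawn once. The agent responds to $\theta$ with features $Z_\theta=\mathcal R_t(x,\theta)$. The mapping $M$ *microfounds* $\mathcal D$ if $(Z_\theta,y)\sim\mathcal D(\theta)$ for all $\theta$. It has *expenditure at most $b$* if $\|Z_\theta-x\|\le b$ almost surely for each $\theta$. If $\gamma$ is the reward for acceptance, then $b=\gamma$ is the expenditure constraint for Euclidean cost.

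Let $W$ be the Wasserstein-1 distance over couplings that preserve the label. Define
$$L=\sup_{\theta\ne\theta'}\frac{W(\mathcal D(\theta),\mathcal D(\theta'))}{\|\theta-\theta'\|},\qquad K=\sup_{\theta\ne\theta'}\frac{\mathrm{TV}(\mathcal D(\theta),\mathcal D(\theta'))}{\|\theta-\theta'\|},\qquad \Lambda(M)=\sup_{\theta\ne\theta'}\frac{\mathbb E\|Z_\theta-Z_{\theta'}\|}{\|\theta-\theta'\|}.$$
We assume $0<L<\infty$ and put $\kappa(\mathcal D)=KD/L$. This quantity is at least $1$ and is unchanged by rescaling features or weights. Every microfoundation satisfies $\Lambda(M)\ge L$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2 Individual and aggregate sensitivity

### 2.1 Sensitivity of finite populations

In a continuum of agents, individual movements can cancel because one agent takes the place that another has left. In a finite population this cancellation disappears for small changes of the classifier.

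**Proposition 1.** *Let $M$ microfound a distribution map whose feature marginals have no atoms. Draw $N$ agents independently, and let $\widehat{\mathcal D}_N(\theta)$ be the empirical distribution of their responses and labels. For every $N\ge1$,*
$$\sup_{\theta\ne\theta'}\frac{\mathbb E\,W(\widehat{\mathcal D}_N(\theta),\widehat{\mathcal D}_N(\theta'))}{\|\theta-\theta'\|}=\Lambda(M).$$

Thus $\Lambda(M)$ is the sensitivity faced by a decision-maker who repeatedly classifies the same individuals.

### 2.2 The price of microfoundations

Define
$$\mathrm{Price}(d,m,\kappa)=\sup_{\mathcal D:\ \kappa(\mathcal D)\le\kappa}\ \ \inf_{M\text{ microfounds }\mathcal D}\ \frac{\Lambda(M)}{L},$$
where the supremum also ranges over $X\subset\mathbb R^m$, $\Theta\subset\mathbb R^d$ and the base distribution. Write $g(n,\kappa)=\sqrt n\log(1+\kappa/\sqrt n)$.

**Theorem 2.** *For all $d,m\ge2$ and $\kappa\ge2$,*
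$$c\,g(\min\{d,m\},\kappa)\le \mathrm{Price}(d,m,\kappa)\le110\,g(m,\kappa).$$
*In particular, $\mathrm{Price}(d,m,\kappa)\asymp\sqrt m\log(1+\kappa/\sqrt m)$ whenever $d\ge m-1$.*

The condition $d\ge m-1$ covers linear classifiers. The price grows linearly in $\kappa$ up to $\kappa\approx\sqrt m$ and logarithmically afterwards.

**Remark.** Both dimensions must be at least two. The price is $1$ for $m=1$ by quantile coupling, and for $d=1$ by the superposition principle.

## 3 Noisy response as a worst case

Under noisy response, each agent best responds to the weights $\theta+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I_d)$. We use linear classifiers with a unit normal and a fixed threshold, a family also studied by Lin and Zrnic [2023].

**Setup 1.** Let $d\ge2$, $m=d+1$ and $r:=\sigma\sqrt d\le1/100$. Let $\Theta$ be the unit ball of $\mathbb R^d$, and let $X$ be the ball of radius $3$ in $\mathbb R^m$. True features are uniform on the unit ball, and $\Pr[y=1\mid x]=(1+x_m)/2$. The classifiers are
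$$f_\theta(x)=\mathbf 1\{\langle w(\theta),x\rangle\ge2\},\qquad w(\theta)=\frac{(2\theta,\,1-\|\theta\|^2)}{1+\|\theta\|^2}.$$
Agents follow noisy response with Euclidean cost and reward $\gamma=1+r^2/2$. Let $\mathcal D_\sigma$ be the resulting distribution map. Let $\epsilon>0$ be the fraction of agents who move, which by symmetry does not depend on $\theta$.

### 3.1 Aggregate-level properties

**Proposition 3.** *Setup 1 satisfies the expenditure constraint. It also satisfies aggregate smoothness: the risk of $f_{\theta'}$ on $\mathcal D_\sigma(\theta)$ has a derivative in $\theta'$ that is continuous in $(\theta,\theta')$. Moreover,*
$$\epsilon\le L\le24\epsilon,\qquad K\le\epsilon/\sigma,\qquad \kappa(\mathcal D_\sigma)\le6/\sigma.$$

By Theorem 2, some population reproduces $\mathcal D_\sigma$ with $\Lambda/L\le C\sqrt d\log(1/r)$. We show next that no population does better.

### 3.2 A moving gap in the population

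**Theorem 4.** *In Setup 1, every $M$ that microfounds $\mathcal D_\sigma$ satisfies*
$$\Lambda(M)\ge\frac{\epsilon\sqrt d}{320}\,\log\frac1{40r}.$$

The proof rests on the following lemma. It limits how strongly an agent at $z$ can react to those classifiers whose normal vector $w(\theta)$ lies near $z$.

**Lemma 5.** *Let $B$ be the unit ball of $\mathbb R^d$, $d\ge2$. Let $w:B\to\mathbb R^m$ be continuous with $\|w(\theta)-w(\theta')\|\ge\|\theta-\theta'\|$. Let $z\in\mathbb R^m$ be a random point and $(u(\theta))_{\theta\in B}$ a bounded nonnegative process on the same probability space. Suppose that for all $\theta,\theta'$,*
$$\mathbb E\,u(\theta)\le\Lambda,\qquad \mathbb E|u(\theta)-u(\theta')|\le\Lambda\|\theta-\theta'\|.$$
*Then some $\theta$ with $1/2\le\|\theta\|\le1$ satisfies*
$$\mathbb E\left[\frac{u(\theta)}{\|z-w(\theta)\|}\,\mathbf 1\{0<\|z-w(\theta)\|\le1/8\}\right]\le\frac{160\,\Lambda}{\sqrt d}.$$

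*Proof sketch of Theorem 4.* Deploying $\theta$ removes mass of order $\epsilon$ from within distance $O(r)$ of $w(\theta)$. Whichever agents are used, a net mass of this order must cross every sphere around $w(\theta)$ with radius between $O(r)$ and $1/8$. For $z=Z_0$ and $u(\theta)=\|Z_\theta-Z_0\|$, the expectation in Lemma 5 is therefore at least of order $\epsilon\int_r^{1/8}dt/t$. The full proof is in Appendix C.2.

### 3.3 Trade-off between expenditure and sensitivity

The agents behind the upper bound in Theorem 2 may travel much farther than their reward justifies. The next theorem determines what it costs to forbid this.

**Theorem 6.** *In Setup 1, let $\Lambda_s$ be the infimum of $\Lambda(M)$ over all $M$ that microfound $\mathcal D_\sigma$ with expenditure at most $\gamma+s$. Uniformly in $d$, $\sigma$ and $s\in[0,\infty]$,*
$$\frac{\Lambda_s}{L}\asymp\sqrt d\left(\log\frac1r+\frac1{r+\sqrt s}\right).$$

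At $s=0$ the ratio is of order $1/\sigma$ in every dimension. A slack of $s=1/\log^2(1/r)$ already recovers the unconstrained rate. For general distribution maps, no constant-factor slack is enough.

**Proposition 7.** *For every $\beta\ge1$ there is $c_\beta>0$ such that the following holds for all large $m$. Some distribution map on $\Theta=[0,1]$, with $\kappa\le2$ and $D\le C\beta\gamma$, has a microfoundation with expenditure at most $\gamma$. Yet every microfoundation with expenditure at most $\beta\gamma$ has $\Lambda(M)\ge e^{c_\beta m}L$.*

## 4 Discussion

Smoothness of a population transfers to its members only at a price, and noisy response with linear classifiers pays the largest possible one. The two desiderata of Jagadeesan et al. also interact: requiring plausible expenditure can raise the price exponentially.

Our bounds concern ratios of sensitivities. The classifiers in Setup 1 are highly selective, so $\epsilon$ itself is small. The agents in our upper bounds need not maximize a utility function. Finally, when $2\le d\ll m$, Theorem 2 gives the growth in $\kappa$ for fixed $m$ but leaves the dependence on $m$ open.

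## Appendix A. Two tools

### A.1 Proof of Lemma 5

We prove Hardy's inequality on the sphere, where there is no boundary term, and then fold the sphere onto $B$.

**Step 1: the sphere.** Let $U\ge0$ be Lipschitz on $S^d$ and let $a\in S^d$. We claim that, for the uniform probability measure,
$$\int_{\|\omega-a\|\le1/2}\frac{U(\omega)}{\|\omega-a\|}\,d\omega\le\frac2{d-1}\int(\|\nabla U\|+2U)\,d\omega.\tag{1}$$
Let $t$ be the angle between $\omega$ and $a$. Along each meridian, the measure has density proportional to $\sin^{d-1}t$. Define a continuous function $h$ that equals $\sin^{d-1}t$ on $[0,\pi/6]$, is constant on $[\pi/6,\pi/3]$, and decreases linearly to zero on $[\pi/3,\pi/2]$.

We have $h(0)=h(\pi/2)=0$ and $0\le h\le\sin^{d-1}t$. On the last interval, $|h'|=\frac6\pi2^{-(d-1)}\le2\sin^{d-1}t$. The identity $\int Uh'=-\int(\partial_tU)h$ therefore gives
$$(d-1)\int_0^{\pi/6}U\cot t\,\sin^{d-1}t\,dt\le\int_0^{\pi/2}(|\partial_tU|+2U)\sin^{d-1}t\,dt.$$
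If $\|\omega-a\|\le1/2$, then $t\le2\arcsin(1/4)<\pi/6$ and $\cot t\ge1/(2\|\omega-a\|)$. Averaging over meridians proves (1).

**Step 2: the ball.** Let $p(\omega)=(\omega_1,\dots,\omega_d)/(1+|\omega_{d+1}|)$. On each closed hemisphere, upper or lower, $p$ is a stereographic projection onto $B$ and satisfies
$$\tfrac12\|\omega-\omega'\|\le\|p(\omega)-p(\omega')\|\le\|\omega-\omega'\|.$$
Let $\lambda$ be the law of $p(\omega)$, which is absolutely continuous. We have $\|p(\omega)\|\ge1/2$ exactly when $|\omega_{d+1}|\le3/5$. The density of $|\omega_{d+1}|$ on $[0,1]$ is nonincreasing for $d\ge2$, so
$$\lambda\{\|\theta\|\ge1/2\}\ge3/5.\tag{2}$$

Fix $z$, and let $\theta_z$ minimize $\|w(\cdot)-z\|$ on $B$. For $\theta=p(\omega)$, let $a$ be the preimage of $\theta_z$ in the hemisphere of $\omega$. Then
$$\|\omega-a\|\le2\|\theta-\theta_z\|\le2\|w(\theta)-w(\theta_z)\|\le4\|w(\theta)-z\|.$$
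Apply (1) to $U=u\circ p$ at both preimages of $\theta_z$. For every smooth $u\ge0$ we obtain
$$\int_{0<\|z-w(\theta)\|\le1/8}\frac{u(\theta)}{\|z-w(\theta)\|}\,d\lambda\le\frac{16}{d-1}\int(\|\nabla u\|+2u)\,d\lambda.\tag{3}$$

**Step 3: random functions.** The process $u$ is continuous in probability, so we may take a jointly measurable version. Extend it to $\mathbb R^d$ by projection onto $B$, and convolve with a standard mollifier of radius $1/n$. The resulting processes $u_n$ have smooth paths and satisfy both hypotheses of the lemma.

By Fatou's lemma, $\mathbb E|\langle\nabla u_n(\theta),v\rangle|\le\Lambda\|v\|$ for every $v$. Averaging over a standard Gaussian $v$ gives $\mathbb E\|\nabla u_n(\theta)\|\le\sqrt{\pi d/2}\,\Lambda$. For $u_n$, the expectation of the right side of (3) is thus at most
$$\frac{16}{d-1}\Big(\sqrt{\pi d/2}+2\Big)\Lambda\le\frac{96\Lambda}{\sqrt d}.$$
Along each path, $u_n\to u$ almost everywhere. By Fatou's lemma, the same bound holds for the expectation of the left side of (3) with $u$ itself. Together with (2), this proves the lemma. ∎

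### A.2 Hierarchical sampling

This construction follows Kleinberg and Tardos [2002] and Charikar [2002]. We add *tags*, which restrict the agents who may exchange roles. A tag is a measurable function $\tau$ of $(x,y)$ with values in a Euclidean space.

**Lemma A.1.** *For each $\theta$, let $\Pi_\theta$ be a joint law of a tag and a point of $X$, with first marginal equal to the law of $\tau$. There are responses $Z_\theta$, determined by $\tau$ and an independent seed, such that $(\tau,Z_\theta)\sim\Pi_\theta$ and*
$$\mathbb E\|Z_\theta-Z_{\theta'}\|\le8D\,\mathrm{TV}(\Pi_\theta,\Pi_{\theta'}).\tag{4}$$
*If moreover $\Pi_\theta-\Pi_{\theta'}=a\,[\mathrm{Law}(\tau_1,V_1)-\mathrm{Law}(\tau_2,V_2)]$ for some $a>0$ and jointly distributed variables, then for every integer $k\ge0$,*
$$\mathbb E\|Z_\theta-Z_{\theta'}\|\le8Da\Pr[\tau_1\ne\tau_2]+64ak\sqrt m\,\mathbb E\|V_1-V_2\|+8D2^{-k}\,\mathrm{TV}(\Pi_\theta,\Pi_{\theta'}).\tag{5}$$

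*Proof.* We use two known facts.

(i) *Random partitions* [Charikar et al., 1998]. For $\rho>0$, there is a random finite Borel partition of $X$ into cells of diameter at most $\rho$ that separates any $x,x'$ with probability at most $4\sqrt m\|x-x'\|/\rho$. To obtain it, draw independent uniform centers from a large ball and assign each point to the first center within distance $\rho/2$.

(ii) *Correlated sampling* [Broder, 1997; Kleinberg and Tardos, 2002]. One random seed can produce a sample from every distribution on a finite set, such that the samples from any $p,q$ differ with probability at most $2\,\mathrm{TV}(p,q)$.

Let $P_0=\{X\}$. Obtain $P_j$ by intersecting $P_{j-1}$ with an independent partition from (i) at scale $D2^{-j}$. Then $P_j$ separates $x,x'$ with probability at most $8\sqrt m\,2^j\|x-x'\|/D$.

Condition on the partitions. Given a distribution $\mu$ on $X$, descend through the cells. From the current cell $A$, choose a child with probabilities $\mu(\cdot\mid A)$, using (ii) with an independent seed for each $A$. The closures of the chosen cells shrink to a point $H(\mu)$. Each cell $A$ is visited with probability $\mu(A)$, so $H(\mu)\sim\mu$. The construction is measurable in $\mu$, since it uses only countably many cell masses.

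Consider $\mu,\nu$ and a cell $A\in P_{j-1}$ with $0<\mu(A)\le\nu(A)$. The probability that the two descents part at $A$ is at most
$$2\mu(A)\sum_{A'}\left(\frac{\nu(A')}{\nu(A)}-\frac{\mu(A')}{\mu(A)}\right)_+\le2\sum_{A'}|\nu(A')-\mu(A')|,$$
where $A'$ ranges over the children of $A$. The case $\nu(A)\le\mu(A)$ is symmetric. If the descents part at $A$, the outputs are at most $D2^{-(j-1)}$ apart. Hence
$$\mathbb E\|H(\mu)-H(\nu)\|\le8D\sum_{j\ge1}2^{-j}\,\mathrm{TV}_j(\mu,\nu),$$
where $\mathrm{TV}_j$ is the total variation distance between the induced distributions on $P_j$.

Set $Z_\theta=H(\Pi_\theta(\cdot\mid\tau))$. Since the tag marginals agree, the average of $\mathrm{TV}_j$ over $\tau$ is the total variation distance between the two joint laws of the tag and the level-$j$ cell. This is at most $\mathrm{TV}(\Pi_\theta,\Pi_{\theta'})$, which proves (4). In expectation over the partitions, it is also at most
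$$a\Pr[\tau_1\ne\tau_2]+8a\sqrt m\,2^j\,\mathbb E\|V_1-V_2\|/D.$$
Using this bound for $j\le k$ and the previous one for $j>k$ proves (5). ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Proposition 1

Let $\Lambda_N$ denote the supremum in the statement. Matching each agent with itself gives $\Lambda_N\le\Lambda(M)$. For the converse, assume $\Lambda_N<\infty$. Write $\Delta_i=\|Z^i_\theta-Z^i_{\theta'}\|$, and let $S=N\cdot W(\widehat{\mathcal D}_N(\theta),\widehat{\mathcal D}_N(\theta'))$ be the cost of an optimal matching.

Put $q(\rho)=\sup_{\theta,z}\Pr[\|Z_\theta-z\|\le\rho]$. The feature marginals form a weakly compact family without atoms, so $q(\rho)\to0$ as $\rho\to0$. If $\Delta_1>\rho\ge S$, then $Z^1_\theta$ is within distance $\rho$ of $Z^j_{\theta'}$ for some $j\ne1$. Therefore
$$\Pr[\Delta_1>\rho]\le N\Lambda_N\|\theta-\theta'\|/\rho+Nq(\rho).$$
Since $\rho$ can be arbitrarily small, $\Delta_1\to0$ in probability, uniformly as $\|\theta-\theta'\|\to0$.

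Fix $\alpha\in(0,1)$ and choose $\rho$ with $N^2q(2\rho)\le\alpha/2$. Let $E_j$ be the event that the points $Z^i_\theta$ are pairwise more than $2\rho$ apart and that $\Delta_i\le\alpha\rho/N$ for all $i\ne j$. For all sufficiently close $\theta,\theta'$, this event has probability at least $1-\alpha$ conditionally on agent $j$. We claim that
$$S\ge(1-\alpha)\sum_j\Delta_j\mathbf 1_{E_j}.$$
Suppose some $E_j$ holds. If $\Delta_j\le\rho$, the identity matching is optimal and $S=\sum_i\Delta_i$. If $\Delta_j>\rho$, no other $E_i$ holds, and
$$S\ge\Big\|\sum_i(Z^i_\theta-Z^i_{\theta'})\Big\|\ge\Delta_j-\alpha\rho\ge(1-\alpha)\Delta_j.$$
This proves the claim.

Taking expectations gives $(1-\alpha)^2\,\mathbb E\Delta_1\le\Lambda_N\|\theta-\theta'\|$ for close pairs. Subdividing segments extends this to all pairs. Now let $\alpha\to0$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Apply Lemma A.1 with the label as the tag, $a=1$, and an optimal label-preserving coupling. An agent's type consists of its label and its seed. By (5),
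$$\Lambda/L\le64k\sqrt m+8\kappa2^{-k}.$$
Put $t=\kappa/\sqrt m$ and $k=\lfloor\log_2(1+t)\rfloor$. Since $t/(1+t)\le\log(1+t)$, the right side is at most $(64/\log2+16)\,g(m,\kappa)\le110\,g(m,\kappa)$.

**Lower bound.** We use Proposition 3 and Theorem 4, whose proofs in Appendix C do not rely on this theorem.

*Case $\kappa<1000$.* Shifting mass linearly between two balls of radius $1/4$, with centers at distance $1$, gives a map with $\kappa(\mathcal D)=3/2$. Thus the price is at least $1$. This suffices because $g(n,\kappa)\le\kappa$.

*Case $\kappa\ge1000$ and $m\ge3$.* Put
$$n_0=\min\{d,m-1\},\qquad n=\min\{n_0,\lfloor(\kappa/700)^2\rfloor\}\ge2.$$
Take Setup 1 with $n$ weights and $\sigma=7/\kappa$, so that $r\le1/100$. Pad it with weights that have no effect and with independent, unchanging features uniform on a cube of diameter $1$. This preserves $L$ and $K$ and leaves $D\le7$, so $\kappa(\mathcal D)\le\kappa$.

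The proof of Theorem 4 uses only the laws of the $Z_\theta$ and the bound on their increments. It therefore applies to the projection of any microfoundation onto the original features. The price is thus at least $c\sqrt n\log(\kappa/(7\sqrt n))$.

If $n=n_0$, this is at least a constant times $g(n_0,\kappa)$. Otherwise $\sqrt n\ge\kappa/1000\ge g(n_0,\kappa)/1000$, with the same conclusion. Finally, $g(\min\{d,m\},\kappa)\le\sqrt2\,g(n_0,\kappa)$.

*Case $\kappa\ge1000$ and $m=2$.* Let $r=4/\kappa$ and $\epsilon=r^2/4$. Let $\mu$ be uniform on the disc of radius $2$. For $\theta$ in the unit disc, let $\nu_\theta$ be uniform on the disc of radius $r$ around $\theta$. Give the features the law $\mu+\epsilon(\nu_0-\nu_\theta)$, which is nonnegative, and take independent labels. Any further weights have no effect.

Here $L=\epsilon$ and $K\le\epsilon/r$, so $\kappa(\mathcal D)\le\kappa$. Apply inequality (9) of Appendix C.2 with $w(\theta)=\theta$. Its left side equals $\epsilon\log\frac1{40r}$, so the price is at least $c\log\kappa$. ∎

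## Appendix C. Proofs for Section 3

We first record the geometry of Setup 1. The vector $w(\theta)$ has unit length, and
$$\|w(\theta)-w(\theta')\|=\frac{2\|\theta-\theta'\|}{\sqrt{(1+\|\theta\|^2)(1+\|\theta'\|^2)}}.$$
Thus $w$ is $2$-Lipschitz on $\mathbb R^d$ and satisfies the hypothesis of Lemma 5 on $\Theta$.

An agent who perceives the normal $v=w(\theta+\eta)$ moves exactly when $x$ lies in the cap
$$C_v=\{x:\|x\|\le1,\ \langle v,x\rangle>1-r^2/2\},$$
up to ties of probability zero. The agent then moves to $T_vx=x+(2-\langle v,x\rangle)v$. For $x\in C_v$,
$$\|x-v\|\le r,\qquad\|T_vx-2v\|\le r,\qquad2\le\|T_vx\|\le3.\tag{6}$$
Since $\mathbb E\|\eta\|^2=r^2$, Markov's inequality gives
$$\Pr[\|v-w(\theta)\|\le4r]\ge3/4.\tag{7}$$
All caps have mass $\epsilon$, so (7) also holds conditionally on the agent moving.

### C.1 Proof of Proposition 3

Best responses cost at most $\gamma$, so the expenditure constraint holds. Let $\Gamma_\theta$ be the joint law of true features, label and response. Write $\delta=\|\theta-\theta'\|$.

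**Total variation.** By Pinsker's inequality, the perceived weights under $\theta$ and $\theta'$ can be coupled to differ with probability at most $\delta/(2\sigma)$. When they differ, only the agents in two caps are affected. Hence $\mathrm{TV}(\Gamma_\theta,\Gamma_{\theta'})\le\epsilon\delta/\sigma$, and so $K\le\epsilon/\sigma$.

**Wasserstein distance.** Put $v=w(\theta+\eta)$ and $v'=w(\theta'+\eta)$. Let $O$ be a rotation in a plane containing $v,v'$ with $Ov=v'$. Then $\|O-I\|_{\rm op}=\|v-v'\|\le2\delta$.

Let $x$ be uniform on $C_v$. Then $Ox$ is uniform on $C_{v'}$, and $T_{v'}Ox=OT_vx$. Couple the labels $y,y'$ of $x$ and $Ox$ so that they differ with probability at most $\|x-Ox\|/2\le\delta$. Each $\Gamma_\theta$ arises from the law in which nobody moves by replacing the responses of the agents in the cap. Therefore
$$\Gamma_\theta-\Gamma_{\theta'}=\epsilon\big[\mathrm{Law}(x,y,T_vx)-\mathrm{Law}(Ox,y',OT_vx)\big]+\epsilon\big[\mathrm{Law}(Ox,y',Ox)-\mathrm{Law}(x,y,x)\big].$$
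Choosing one of the two brackets by a fair coin, we can write
$$\Gamma_\theta-\Gamma_{\theta'}=2\epsilon\,\big[\mathrm{Law}(x^1,y^1,V_1)-\mathrm{Law}(x^2,y^2,V_2)\big],\tag{8}$$
where
$$\|x^1\|=\|x^2\|,\qquad\|x^1-x^2\|\le2\delta,\qquad\|V_1-V_2\|\le6\delta,\qquad\Pr[y^1\ne y^2]\le\delta.$$
By Kantorovich duality, $W$ is a supremum over functions that are $1$-Lipschitz in the features for each label and take values in $[0,6]$. Thus (8) gives $L\le2\epsilon(6+6)=24\epsilon$.

For the lower bound, the mean feature vector under $\mathcal D_\sigma(\theta)$ is $b\,\mathbb Ew(\theta+\eta)$, where $b\ge\epsilon$ is the mean distance moved. Comparing $\theta=0$ with a unit vector gives $L\ge\epsilon(\sqrt2-4r)\ge\epsilon$. It follows that $\kappa(\mathcal D_\sigma)\le6/\sigma$.

**Aggregate smoothness.** Let $q_\theta(v)$ be the density of $w(\theta+\eta)$ on the sphere. It is smooth in $(\theta,v)$, and it vanishes to infinite order at the south pole. Let $R_v(x)$ be the best response to $v$. The risk of $f_{\theta'}$ on $\mathcal D_\sigma(\theta)$ is
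$$\int q_\theta(v)\;\mathbb E_x\Pr\big[y\ne\mathbf 1\{\langle w(\theta'),R_v(x)\rangle\ge2\}\,\big|\,x\big]\,dv.$$
Change variables in both $v$ and $x$ by the planar rotation that takes $w(0)$ to $w(\theta')$. This rotation is smooth in $\theta'$. The indicator then no longer depends on $\theta$ or $\theta'$. The remaining factors are smooth and the domain is compact, so the risk is smooth in $(\theta,\theta')$. ∎

### C.2 Proof of Theorem 4

Assume $\Lambda=\Lambda(M)<\infty$. Define
$$\psi(t)=\max\left\{0,\ \log\frac1{8\max\{t,5r\}}\right\},\qquad\psi_\theta(x)=\psi(\|x-w(\theta)\|).$$
The function $\psi$ is nonincreasing and vanishes for $t\ge1/8$. For $t'\ge t>0$ it satisfies $\psi(t)-\psi(t')\le\log(t'/t)\le(t'-t)/t$. Since $Z_0\ne w(\theta)$ almost surely,
$$\psi_\theta(Z_0)-\psi_\theta(Z_\theta)\le\frac{\|Z_\theta-Z_0\|}{\|Z_0-w(\theta)\|}\,\mathbf 1\{\|Z_0-w(\theta)\|\le1/8\}.$$
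Lemma 5 applies to $z=Z_0$ and $u(\theta)=\|Z_\theta-Z_0\|$. It yields $\theta$ with $\|\theta\|\ge1/2$ such that
$$\mathbb E\psi_\theta(Z_0)-\mathbb E\psi_\theta(Z_\theta)\le160\Lambda/\sqrt d.\tag{9}$$

The left side depends only on the distribution map. The law of $Z_\theta$ is $\mu-\epsilon\nu_\theta+\epsilon\nu_\theta^+$. Here $\mu$ is uniform on the unit ball, and $\nu_\theta,\nu_\theta^+$ are the laws of the origin and destination of a moving agent under noisy response.

By (6), $\psi_\theta$ vanishes at all destinations. The left side of (9) therefore equals
$$\epsilon\left(\int\psi_\theta\,d\nu_\theta-\int\psi_\theta\,d\nu_0\right).$$
By (6) and (7), $\nu_\theta$ puts mass at least $3/4$ within distance $5r$ of $w(\theta)$. There $\psi_\theta$ takes its maximum value $\log\frac1{40r}$. Likewise, $\nu_0$ puts mass at least $3/4$ within distance $5r$ of $w(0)$. There $\psi_\theta=0$, because $\|w(\theta)-w(0)\|\ge1/2$.

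The left side of (9) is thus at least $\frac\epsilon2\log\frac1{40r}$, which proves the theorem. ∎

### C.3 Proof of Theorem 6

By Proposition 3, we may replace $L$ by $\epsilon$.

**Lower bound.** Since $r\le1/100$, Theorem 4 gives $\Lambda_s\ge c\,\epsilon\sqrt d\log(1/r)$. This also covers the second term unless $7(r+\sqrt s)\le1/8$, which we now assume.

Let $M$ have expenditure at most $\gamma+s$, and let $z$ denote the agent's true features. Let $\hat Z_\theta$ be the projection of $Z_\theta$ onto the unit ball. By (6) and (7), the event
$$E_\theta=\{\|Z_\theta\|\ge2,\ \|\hat Z_\theta-w(\theta)\|\le5r\}$$
has probability at least $3\epsilon/4$. On this event, the Pythagorean inequality for projections gives
$$\|\hat Z_\theta-z\|^2\le\|Z_\theta-z\|^2-\|Z_\theta-\hat Z_\theta\|^2\le(\gamma+s)^2-1\le3(r^2/2+s).$$
Hence $\|z-w(\theta)\|\le7(r+\sqrt s)\le1/8$ on $E_\theta$.

Put $u(\theta)=\min\{1,(\|Z_\theta\|-1)_+\}$. This is a $1$-Lipschitz function of $Z_\theta$ that equals $1$ on $E_\theta$. Also $\mathbb Eu(\theta)=\epsilon\le L\le\Lambda(M)$. Lemma 5 now gives
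$$\frac{3\epsilon/4}{7(r+\sqrt s)}\le\frac{160\Lambda(M)}{\sqrt d}.$$

**Upper bound for $\sqrt s\le10r$.** Apply Lemma A.1 with tag $(x,y)$ and $\Pi_\theta=\Gamma_\theta$. Each agent's response has the same conditional law as under noisy response, so the expenditure is at most $\gamma$. By (4), $\Lambda\le48\epsilon/\sigma=48\epsilon\sqrt d/r$, as required.

**Upper bound for $\sqrt s>10r$.** We may assume $s\le1$. Indeed, $\Lambda_s$ is nonincreasing, and the logarithmic term dominates for $s\ge1$.

Put $\rho=\sqrt s/2$, so that $r\le\rho/5$. As part of the agent's type, draw a partition into cells of diameter at most $\rho$, using fact (i) of Appendix A.2. Conditionally on this partition, apply Lemma A.1 with the tag
$$\tau=(y,\ \|x\|,\ \text{index of the cell of }x)$$
and the laws $\Pi_\theta$ induced by $\Gamma_\theta$. The resulting population microfounds $\mathcal D_\sigma$.

In the representation (8), the two tags differ with probability at most $(1+8\sqrt m/\rho)\delta$, on average over the partition. Taking $k=\lceil\log_2(1/r)\rceil$ in (5) gives
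$$\Lambda\le C\epsilon\left(\frac{\sqrt d}{\rho}+k\sqrt d+\frac{2^{-k}}{\sigma}\right)\le C'\epsilon\sqrt d\left(\frac1{r+\sqrt s}+\log\frac1r\right).$$

It remains to check the expenditure. Almost surely, an agent with true features $z$ adopts the response of some $x$ with the same tag. Thus $\|x\|=\|z\|$ and $\|x-z\|\le\rho$. If that response is $x$ itself, it costs at most $\rho\le\gamma$.

Otherwise the response is $x+tv$ with $x\in C_v$ and $1\le t\le\gamma$. Since $\|x\|=\|z\|$,
$$\langle v,x-z\rangle=\tfrac12\|x-z\|^2+\langle v-x,x-z\rangle\le\rho^2/2+r\rho\le0.7\rho^2.$$
Consequently,
$$\|x+tv-z\|^2\le\gamma^2+\rho^2+1.4\gamma\rho^2\le\gamma^2+s\le(\gamma+s)^2.\qquad∎$$

### C.4 Proof of Proposition 7

Let $\gamma=2$, $\ell=\lfloor64\beta^2\rfloor+1$ and $n=\lfloor e^{m/(64\ell^2)}\rfloor$. There are unit vectors $v_1,\dots,v_n\in\mathbb R^m$ with $|\langle v_i,v_j\rangle|\le1/(4\ell)$ for $i\ne j$. This follows from Hoeffding's inequality and a union bound for normalized random sign vectors.

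Take $m$ large enough that $N=n-\ell\ge\ell$. Put $a_i=v_{i+1}+\dots+v_{i+\ell}$ for $0\le i\le N$. With $k=\min\{|i-j|,\ell\}$, the difference $a_i-a_j$ is a signed sum of $2k$ distinct vectors. Hence
$$k\le\|a_i-a_j\|^2\le3k.$$

Let $U_i$ be uniform on the ball of radius $1/4$ around $a_i$, and let $X$ be the convex hull of these balls. Put $\epsilon=1/(N+1)$. Take independent labels and the feature law
$$\epsilon\sum_iU_i+\epsilon\theta\,(U_N-U_0),\qquad\theta\in[0,1],$$
with $\theta=0$ as the base distribution. This map arises when a $\theta$-fraction of each ball $i<N$ moves by $a_{i+1}-a_i$, at cost at most $\sqrt3<\gamma$. We have $K=\epsilon$, $\epsilon\sqrt\ell\le L\le\epsilon\sqrt{3\ell}$ and $D\le2\sqrt\ell$. Thus $\kappa\le2$.

Now let $M$ have expenditure at most $\beta\gamma$, so that $\|Z_1-Z_0\|\le4\beta$. If $Z_0$ and $Z_1$ lie in balls $i\ne j$, then $\|Z_1-Z_0\|\ge\sqrt k-1/2\ge\sqrt k/2$. This forces $k<\ell$, so $k=|i-j|$ and
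$$\|Z_1-Z_0\|\ge\frac{|i-j|}{2\sqrt\ell}.$$
The mean index of the occupied ball increases by $\epsilon N$ between $\theta=0$ and $\theta=1$. Therefore $\Lambda(M)\ge\epsilon N/(2\sqrt\ell)$, and $\Lambda(M)/L\ge N/(4\ell)\ge e^{c_\beta m}$ for all large $m$. ∎
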